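# The Price of Node-Level Regret Guarantees in Multi-Layer Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical inference model of Zhang et al. (2026), a job yields a label only if it travels through all $K$ layers to an oracle. An early node can therefore learn only when later nodes forward jobs that they might prefer to accept. We ask which regret guarantees the nodes can hold simultaneously when each is judged on its own traffic. Suppose a node in layer $k$ that has received $N$ jobs must have regret about $N^{a_k}$. We determine exactly which profiles $(a_1,\dots,a_{K-1})$ are attainable, on every layered network. For nonincreasing profiles, the condition is $2(1-a_k)\le a_{k+1}\cdots a_{K-1}$ for all $k$. The best common exponent is the root of $a^{K-2}=2(1-a)$. It equals $1/2$, $2/3$ and $\sqrt3-1$ for two, three and four layers, and $1-(1+o(1))\ln K/K$ for large $K$. The lower bound holds for centralized algorithms on i.i.d. jobs. The matching algorithm is distributed, needs no horizon, and succeeds with high probability against adaptive adversaries.

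## 1 Introduction

A hierarchical inference (HI) system passes a job through increasingly capable models until some node accepts an answer. Zhang et al. (2026) formulate multi-layer HI as an online learning problem in which errors are revealed only at the last layer. They give each node a learner and bound its regret on the jobs that reach it.

Guarantees of this kind matter when nodes have different operators. A server that has handled a thousand jobs wants a bound that is small compared with a thousand, even if the system has handled a billion. However, these guarantees interact. A node with little regret seldom forwards a job needlessly, and such jobs may be the only source of labels for earlier nodes. This raises the question:

> *How small can the regret of all nodes be at once, each measured against that node's own traffic?*

A counting argument suggests the answer. Suppose that exiting at layer $k$ and exiting at layer $k+1$ are almost equally good, and every further hop is wasteful. Of $N$ jobs, layer $k+1$ can afford to forward $N^{a_{k+1}}$. The next layer can afford to forward $N^{a_{k+1}a_{k+2}}$ of those, and so on. Only $N^\beta$ labels arrive, where $\beta=a_{k+1}\cdots a_{K-1}$. These cannot resolve a gap much smaller than $N^{-\beta/2}$, so layer $k$ has regret of order at least $N^{1-\beta/2}$.

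Our main result is that, after a correction for non-monotone profiles, this is the only obstruction. The contributions are:

- *Exact characterization.* We give a necessary and sufficient condition for a profile to be attainable (Theorem 4.5). It does not depend on the widths of the layers.
- *Distributed algorithm.* Relay-EXP4 attains every feasible profile up to logarithmic factors (Theorem 4.3). It reconciles the nodes' objectives through a job header, and it thins exploration traffic layer by layer.
- *Dependence on depth.* We find the best common exponent. We also show that optimizing the layers one at a time, starting from the oracle, gives exponents governed by the logistic map $x\mapsto x(1-x)$ (Corollary 4.6).
- *Cost of efficient later layers.* If the later nodes have logarithmic regret, the system has regret $\Omega\big(T/\sqrt{\ln\cdots\ln T}\big)$, with $K-2$ logarithms (Corollary 4.7).

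## 2 Related Work

**Online Learning under Partial Feedback.** Two-layer HI is a form of apple tasting (Helmbold et al., 2000), whose regret is of order $\sqrt T$ (Alon et al., 2015; Raman et al., 2024). When labels require a dominated action, the familiar rate is $T^{2/3}$ (Cesa-Bianchi et al., 2006). The last step of our lower bound is the two-point argument used for that rate. Blum and Lykouris (2019) seek subgroup regret that depends only on the subgroup's size under one-sided feedback. Their groups are exogenous, whereas a node's traffic is chosen by the learner. Regret frontiers have also been studied across arms (Lattimore, 2015) and across players in matching bandits (Xu et al., 2026).

**Regret in Sequential Decisions.** Our comparator takes control of a job when it reaches a given node. In extensive-form games, this is called a blind causal or coarse trigger deviation (Morrill et al., 2021; Farina et al., 2021). Closed-form fixed points for such deviations are due to Farina et al. (2021) and Anagnostides et al. (2022). Our header rule samples such a fixed point by weighted reservoir sampling. Bai et al. (2022) bound trigger regret under bandit feedback. In these works the learner observes its own loss, and the bounds are stated in terms of the global horizon.

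Hou (2024) obtains $O(T^{L/(L+1)})$ regret for $L$-stage systems in which every job reveals its outcome. There, later nodes need traffic from earlier ones. Here, earlier nodes need labels from later ones, and the obstruction persists under full coordination.

**Hierarchical Inference.** For two layers, Moothedath et al. (2023) prove $O(T^{2/3})$ regret, and Chattopadhyay et al. (2025) prove gap-dependent $O(\log T)$ regret. The closest work is Zhang et al. (2026), from which we take the network, the feedback rule and the idea of charging each node only for its own jobs. They state $O(\sqrt T)$ bounds with constants exponential in depth. Their analysis does not charge for the constant-rate uniform exploration that their algorithm performs. We count the loss of every action taken, which is why our lower bounds can exceed $\sqrt T$.

We know of no earlier characterization of the traffic-dependent guarantees that the nodes of a hierarchy can hold together.

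## 3 System Model

**Network Model.** The node set $\mathcal N$ consists of layers $\mathcal N_1,\dots,\mathcal N_K$, where $K\ge2$ and $\mathcal N_K$ contains only the oracle. A node in layer $k<K$ either accepts a job (action $0$) or forwards it to any node of $\mathcal N_{k+1}$. Let $M=\prod_{k=2}^K|\mathcal N_k|$.

**Job Arrivals.** Jobs $t=1,2,\dots$ arrive one at a time. Before job $t$ is routed, an adversary who knows the past chooses its *data*:

- an entry node in $\mathcal N_1$;
- a context $z_t(n)$ for each node, such as a task type and a confidence score;
- errors $b_t(n)\in[0,1]$, with error $0$ at the oracle;
- link costs $c_t(n,n')\ge0$ that total at most $1$ along every path.

**Error and Cost Model.** A *route from $n$* is a sequence of nodes in consecutive layers that starts at $n$. Its loss is the sum of its link costs plus the error of its last node, and lies in $[0,2]$. Up to scaling, this is the drift-plus-penalty loss of Zhang et al. with bounded queue prices.

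A context is observed when its node is visited, and a cost when its link is used. The errors of the visited nodes are observed if and only if the job reaches the oracle.

**Node-Level Regret.** Each non-oracle node has a finite set $\mathcal E_n$ of experts, which map contexts to actions. We assume that $\mathcal E_n$ contains the constant maps. A fixed routing policy is an element of $\Pi=\prod_n\mathcal E_n$.

Let $\ell_t^n(\pi)$ be the loss of the route that $\pi$ gives job $t$ from $n$. If the job visits $n$, let $L_t^n$ be the loss of its actual route from $n$. Let $N_n(T)$ count the visits to $n$ among the first $T$ jobs, and define

$$R_n(T)=\max_{\pi\in\Pi}\ \sum_{t\le T:\ t\text{ visits }n}\big(L_t^n-\ell_t^n(\pi)\big).$$

The *system regret* against the best fixed policy is at most $\sum_{n\in\mathcal N_1}R_n(T)$.

*Remark 3.1 (Choice of comparator).* Zhang et al. change only the expert at $n$ and leave the later nodes' behavior as it is. We call this *single-node regret*. By itself, it does not control the system regret. Take a three-node chain with errors $1/2,0,0$ and link costs $0,1$. If the first node always accepts and the second would always forward, both single-node regrets vanish, but the system regret is $T/2$. Proposition 4.8 treats single-node regret together with a system-level requirement.

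**Problem Formulation.** A *profile* is a vector $a\in(0,1]^{K-1}$ with $a_1<1$, so the system as a whole must learn. It is *attainable* if there are an algorithm and a function $h(T)=T^{o(1)}$ such that

$$\mathbb E R_n(T)\le h(T)\,\big(1+\mathbb E N_n(T)\big)^{a_k}\tag{1}$$

for all $T$, all adversaries, all $k<K$ and all $n\in\mathcal N_k$. The algorithm may be centralized and may know $T$.

For $k<j\le K-1$, put

$$m_k=\min_{i\le k}a_i,\qquad \beta_{k,k}=1,\qquad \beta_{k,j}=m_{k+1}\,a_{k+2}\cdots a_j,$$

with $m_{K-1}$ and $\beta_{K-1,K-1}$ defined in the same way. Write $\beta_k=\beta_{k,K-1}$. We will show that attainability is equivalent to

$$2(1-m_k)\le\beta_k\qquad\text{for }k=1,\dots,K-1.\tag{2}$$

Condition (2) implies $a_k\ge m_k\ge1/2$ and $\beta_k\ge2(1-a_1)$.

## 4 Methodology

Sections 4.1–4.3 construct Relay-EXP4 for a profile satisfying (2). Section 4.4 states the guarantees. Pseudocode is in Appendix A, and all proofs are in Appendix B. We omit the job index when it is fixed.

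### 4.1 Relaying Policies

A visit to a node is either *free* or *escorted*. Only free visits change the node's state. The visit to the entry node is free.

The $s$-th free visit to $n\in\mathcal N_k$ belongs to epoch $i=\lfloor\log_2s\rfloor$. With $H=2^{i+1}$, the parameters of this epoch are

$$\gamma=\tfrac12H^{m_k-1},\qquad \varepsilon=H^{\beta_k-1},\qquad \eta=\eta_{n,i}=\frac{H^{-m_k}}{600M},\qquad \mu_i=\frac1{(i+1)(i+2)}.$$

Condition (2) gives

$$\eta\le\frac{\gamma\varepsilon}{300M}.\tag{3}$$

The node keeps scores $G_{n,i}(\pi)$, initially zero, and forms the unnormalized weights

$$w(\pi)=\mu_i\,\eta\,e^{\eta G_{n,i}(\pi)},\qquad W=\sum_{\pi\in\Pi}w(\pi).$$

Multiplying by the learning rate follows Gaillard et al. (2014) and Koolen and van Erven (2015).

The job carries a header $(S,\pi_0)$ consisting of a weight and a policy. At entry, $S=0$ and $\pi_0$ is arbitrary. The node sets $S^+=S+W$ and selects a policy $\pi^+$. It keeps $\pi_0$ with probability $S/S^+$, and otherwise draws from $w/W$. Hence

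$$S^+\,\mathbb E\,\ell^n(\pi^+)=S\,\ell^n(\pi_0)+\sum_\pi w(\pi)\ell^n(\pi).\tag{4}$$

### 4.2 Tapered Exploration

With probability $\gamma$, the node *nudges* the job to a uniformly random successor. Otherwise it takes the action of $\pi^+$.

Suppose the job is forwarded to $n'$, and this is the $s'$-th free visit to $n$ that uses the link $(n,n')$. The node draws $J\in\{k,\dots,K-1\}$ with

$$\mathbb P(J\ge j)=(s')^{\beta_{k,j}-1}.\tag{5}$$

The visits in layers $k+1,\dots,J$ are *escorted*: each of those nodes passes the job to a uniformly random successor. The visit in layer $J+1$ is free. If $J=K-1$, we say that $n$ *audits* the job.

A hop is *forced* if it is a nudge or leaves an escorted visit. The next free visit receives the header $(S^+,\pi^+)$ if no hop was forced in between. Otherwise it receives a header with $S=0$.

Many escorts stop short of the oracle. They ensure that a node which must pass on exploration jobs also receives many jobs that it can route well. By Theorem 4.4, a later node cannot forward many exploration jobs and keep its guarantee without such traffic.

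### 4.3 Loss Estimation

Fix a free visit to $n\in\mathcal N_k$. In this subsection, probabilities are conditional on the past, the job's data and the job's history up to its arrival at $n$. Define

$$\tilde L^n=\begin{cases}-1&\text{if the route from $n$ contains a forced hop,}\\ L^n&\text{otherwise,}\end{cases}\qquad X(\pi)=\tilde L^n-\ell^n(\pi).$$

The value $-1$ creates a surplus that will pay for the variance of the estimator. The true loss of forced jobs is charged separately.

Let $q(n')$ be the probability that the job is forwarded to $n'$. Let $r$ be a route from $n$ whose first hop goes to $n'$ and whose last node is in layer $l>k$. Call $r$ *covered* if $n$ audits the job and $r$ is an initial segment of the job's route from $n$. This has probability

$$\rho(r)=q(n')\,(s')^{\beta_k-1}\prod_{j=k+2}^{l}|\mathcal N_j|^{-1}\ \ge\ \frac{q(n')\,\varepsilon}{M'},\qquad M'=\prod_{j=k+2}^K|\mathcal N_j|,\tag{6}$$

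where we used $s'\le s<H$.

Let $r_\pi$ be the route of $\pi$ from $n$, and put

$$\varphi(r)=\mathbb E\big[(\tilde L^n-b(n))\,\mathbf 1\{\text{the route from }n\text{ is }r\}\big].$$

The estimator is $\hat X(\pi)=Y-Y(\pi)$, where

$$Y=\sum_{r\text{ covered}}\frac{\varphi(r)}{\rho(r)},\qquad Y(\pi)=\mathbf 1\{r_\pi\text{ covered}\}\,\frac{\ell^n(\pi)-b(n)}{\rho(r_\pi)}.$$

We set $Y(\pi)=0$ if $\pi$ accepts at $n$. Measuring losses relative to $b(n)$ gives accepting the known value zero, which is a familiar device in apple tasting.

These quantities are observable. The value $\varphi(r)$ depends only on the arriving header, the data along $r$ and the states of the nodes on $r$. The contexts along $r$ decide whether $r_\pi=r$. An audit that covers $r$ visits all these nodes and reveals their errors.

Set $q_\pi=q(n')$ if $\pi$ forwards to $n'$, and $q_\pi=1$ if it accepts. After the job exits, the node updates

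$$G_{n,i}(\pi)\leftarrow G_{n,i}(\pi)+\hat X(\pi)+\eta\,v(\pi),\qquad v(\pi)=\frac{50M'}{\varepsilon q_\pi}.\tag{7}$$

The last term is a confidence bonus, as in EXP3.P and EXP4.P (Auer et al., 2002; Beygelzimer et al., 2011).

**Lemma 4.1 (Estimator).** *For every $\pi$, omitted from the notation,*

$$\mathbb E\hat X=\mathbb EX,\qquad |\hat X|,\,|X-\hat X|\le v\le\frac1{6\eta},\qquad \mathbb E\hat X^2\le\frac v3,\qquad \mathbb E(X-\hat X)^2\le v.$$

*Moreover, $2\eta\sum_\pi w(\pi)v(\pi)\le\gamma S^+$.*

**Lemma 4.2 (Shared Potential).** *The process $\Phi=\sum_{n,i,\pi}\mu_i\exp(\eta_{n,i}G_{n,i}(\pi))$, evaluated after each job, is a supermartingale.*

### 4.4 Theoretical Guarantees

**Theorem 4.3 (Regret Bound).** *There is an absolute constant $C$ with the following property. Let the profile satisfy (2), and let $\delta\in(0,1)$. Against any adversary, with probability at least $1-\delta$, Relay-EXP4 satisfies*

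$$R_n(T)\le C\Big(M+\frac{|\mathcal N|^2}{1-a_1}\Big)\,N_n(T)^{a_k}\,\ln\frac{|\mathcal N|\,|\Pi|\,\log_2(4N_n(T))}{\delta}$$

*simultaneously for all $k<K$, all $n\in\mathcal N_k$ and all $T$ with $N_n(T)\ge1$.*

The global horizon does not appear on the right, even inside the logarithm.

**Hard instances.** For $k<K$ and $0<|\Delta|\le1/8$, the instance $\mathcal I(k,\Delta)$ has a fixed entry node and constant contexts. Draw $\xi_t\sim\mathrm{Bernoulli}(1/2+\Delta)$ independently. Every node in layer $j<K$ has error $1$ if $j<k$, error $\xi_t$ if $j=k$, and error $1-\xi_t$ if $j>k$. Every link out of layer $j$ has the same cost $c_j$:

- If $k=K-1$, then $c_{K-1}=1/2$ and all other costs are zero.
- If $k<K-1$, then $c_j=0$ for $j\le k$, $c_j=1/(8K)$ for $k<j<K-1$, and $c_{K-1}=3/4$.

Let $T_j$ count the jobs, among the first $T$, that reach layer $j$. Let $\bar R_j=\sum_{n\in\mathcal N_j}\mathbb ER_n(T)$.

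**Theorem 4.4 (Lower Bound).** *Fix $T$ and $k<K$. Let $g_1,\dots,g_{K-1}:[0,\infty)\to[1,\infty)$ be nondecreasing, with $g_1(T)\le T/8$ if $k>1$. Suppose an algorithm satisfies $\bar R_j\le g_j(\mathbb ET_j)$ for all $j<K$ on every instance $\mathcal I(k,\Delta)$. Define, up to index $K$,*

$$F_{k+1}=T,\qquad F_{k+2}=8K\min_{i\le k+1}g_i(T),\qquad F_{j+1}=8K\,g_j(F_j)\quad(j\ge k+2).$$

*Then $\mathbb ET_j\le F_j$ for $k<j\le K$ on these instances, and*

$$\min_{i\le k}g_i(T)\ge\frac{T}{48\sqrt{F_K}}.$$

*For $k=1$, the same holds if $\bar R_1$ is replaced by the expected system regret and each later $\bar R_j$ by that layer's expected regret against always accepting.*

**Theorem 4.5 (Attainable Profiles).** *On every layered network, a profile is attainable if and only if it satisfies (2).*

**Corollary 4.6 (Optimal Exponents).**

1. *The constant profile $(a,\dots,a)$, with $a<1$, is attainable if and only if $a\ge\alpha_K$, where $\alpha_K\in(0,1)$ solves $\alpha^{K-2}=2(1-\alpha)$. We have $\alpha_K\le1-1/K$ and $1-\alpha_K\sim(\ln K)/K$.*
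2. *Minimize $a_{K-1}$ over attainable profiles, then $a_{K-2}$, and so on. The result is $a_{K-d}=1-x_d$, where*
$$x_1=\tfrac12,\qquad x_{d+1}=x_d(1-x_d).$$
*These exponents are $\frac12,\frac34,\frac{13}{16},\frac{217}{256},\dots$, and $x_d\sim1/d$.*
3. *For $K\ge3$, every attainable profile has $a_1\ge2/3$. A profile with $a_1=2/3$ is attainable if and only if $a_2\ge2/3$ and $a_3=\dots=a_{K-1}=1$.*

Part 3 says that the usual $T^{2/3}$ system rate leaves only the trivial exponent to every layer beyond the second. By part 1, on a chain with common exponent $\alpha_K$, the factor in parentheses in Theorem 4.3 is $O(K^3)$.

**Corollary 4.7 (Efficient Later Layers).** *Fix a network with $K\ge3$. Suppose that, uniformly over the instances $\mathcal I(1,\Delta)$, each node in layers $2,\dots,K-1$ has expected regret $O(g(\mathbb EN_n))$ against always accepting. Then the worst expected system regret on these instances is*

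- *$\Omega\big(T^{1-2^{1-K}}\big)$ if $g(x)=\sqrt{1+x}$;*
- *$\Omega\big(T/\sqrt{\ln^{(K-2)}T}\big)$ if $g(x)=\ln(e+x)$, where $\ln^{(d)}$ is the $d$-fold logarithm.*

On these instances, accepting is optimal at the later layers by a margin of at least $1/(8K)$. This is the regime in which gap-dependent analyses give logarithmic regret.

Finally, the exponent $\alpha_K$ does not depend on our choice of comparator. To define single-node regret for algorithms that use headers, we let the comparator forward jobs with an empty header.

**Proposition 4.8 (Single-Node Regret).** *Let $0<a<1$. Require (1) with exponent $a$ for the single-node regret of every node against each of its experts, and require expected system regret at most $T^{a+o(1)}$. This is possible if and only if $a\ge\alpha_K$.*

## 5 Numerical Illustration

The table evaluates the first-layer exponents from Section 4.4. The entries are computed from the formulas, and we report no experiments.

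| Requirement | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|
| One exponent for all layers (exact) | 0.667 | 0.732 | 0.771 | 0.798 |
| Layers optimized from the oracle outward (exact) | 0.750 | 0.813 | 0.848 | 0.871 |
| Square-root regret at later layers (lower bound) | 0.750 | 0.875 | 0.938 | 0.969 |

The differences are already substantial at the depths $K=3,4,5$ evaluated by Zhang et al.

## 6 Conclusion

Under terminal-only feedback, condition (2) describes exactly which traffic-dependent regret exponents the nodes of a hierarchy can hold together. The best common exponent increases to one with depth, even under central coordination.

The characterization concerns exponents on a fixed network. We have not shown that the factor $M$ is necessary, and Relay-EXP4 enumerates the policy class. Our results allow bounded, history-dependent resource prices, but they make no claim about the stability of the queues that generate those prices.

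## Appendix A: Algorithm Pseudo Code

**Relay-EXP4 at a free visit to $n\in\mathcal N_k$, $k<K$, with header $(S,\pi_0)$.**

1. Increment the free-visit counter. Compute the epoch, its parameters, the weights $w$ and $S^+=S+W$.
2. With probability $S/S^+$, set $\pi^+=\pi_0$. Otherwise draw $\pi^+$ from $w/W$.
3. With probability $\gamma$, choose a uniformly random successor. Otherwise choose the action of $\pi^+$. If the action is $0$, accept and go to line 6.
4. Let $n'$ be the chosen successor. Increment the counter $s'$ of the link $(n,n')$ and draw $J$ from (5).
5. Send the job to $n'$ and escort it through layers $k+1,\dots,J$. Attach $(S^+,\pi^+)$ if there was no nudge and $J=k$. Otherwise attach a header with $S=0$.
6. After the job exits, apply (7) to every $\pi$. If $n$ did not audit the job, then $\hat X(\pi)=0$.

## Appendix B: Theoretical Analysis

We use three standard facts.

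- For $x\le1$, we have $e^x\le1+x+x^2$.
- For integers $x\ge0$ and $0<\beta\le1$, we have $x^\beta\le\sum_{s=1}^xs^{\beta-1}\le x^\beta/\beta$.
- (Ville's inequality.) A nonnegative supermartingale with initial value $Z_0$ ever exceeds $Z_0/\delta$ with probability at most $\delta$.

### B.1 Proof of Lemma 4.1

**Step 1: Unbiasedness.** Taking expectations, $\mathbb EY$ is the sum of $\varphi(r)$ over routes with at least one hop. On the route with no hop, $\tilde L^n=b(n)$. Hence $\mathbb EY=\mathbb E\tilde L^n-b(n)$. Likewise $\mathbb EY(\pi)=\ell^n(\pi)-b(n)$, including when $\pi$ accepts. Subtracting gives $\mathbb E\hat X=\mathbb EX$.

**Step 2: Moments.** Put $B=M'/(\varepsilon q_\pi)\ge1$, so that $v=50B$.

Since $|\tilde L^n-b(n)|\le2$, the sum of $|\varphi(r)|$ over routes with first hop $n'$ is at most $2q(n')$. All covered routes share their first hop. By (6), $|Y|\le2M'/\varepsilon\le2B$. Also $\mathbb E|Y|\le\sum_r|\varphi(r)|\le2$.

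In the same way, $|Y(\pi)|\le2B$ and $\mathbb E|Y(\pi)|\le2$. Since $|X|\le3$, we obtain

$$|\hat X|\le4B,\qquad \mathbb E|\hat X|\le4,\qquad |X-\hat X|\le7B,\qquad \mathbb E|X-\hat X|\le7.$$

Therefore $\mathbb E\hat X^2\le16B\le v/3$ and $\mathbb E(X-\hat X)^2\le49B\le v$.

**Step 3: The bonus.** Let $d=|\mathcal N_{k+1}|$, so that $dM'\le M$. Nudging gives $q_\pi\ge\gamma/d$. By (3), $\eta v\le50\eta M/(\gamma\varepsilon)\le1/6$.

Let $w(n')$ be the total weight of the policies that forward to $n'$. Lines 2 and 3 give

$$q(n')\ge(1-\gamma)\frac{w(n')}{S^+}\ge\frac{w(n')}{2S^+}.$$

Thus $\sum_\pi w(\pi)/q_\pi\le W+2dS^+\le3dS^+$. Using (3) again,

$$2\eta\sum_\pi w(\pi)v(\pi)\le\frac{300\,\eta M}{\varepsilon}S^+\le\gamma S^+.\qquad\blacksquare$$

### B.2 Proof of Lemma 4.2

Fix the past and the data of the current job. Let $\Delta\Phi_u$ be the change in the terms of $\Phi$ that belong to node $u$. Let $\Delta\Phi_{\ge k}$ be the sum of these changes over layers $k$ and later.

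We claim that, conditional on the history up to any free visit to $n\in\mathcal N_k$ with header $(S,\pi_0)$,

$$\mathbb E\big[S\tilde L^n+\Delta\Phi_{\ge k}\big]\le S\,\ell^n(\pi_0).\tag{8}$$

At the entry node $S=0$, so (8) proves the lemma. We use backward induction on $k$. At the oracle, both sides are zero.

**Step 1: The node's own terms.** Put $x=\eta\hat X(\pi)+\eta^2v(\pi)$. By Lemma 4.1 and $\eta\le1$, we have $x\le1/3$ and

$$\mathbb Ex^2\le\tfrac23\eta^2v+2(\eta^2v)^2\le\eta^2v.$$

Hence $\mathbb Ee^x-1\le\eta\,(\mathbb EX(\pi)+2\eta v(\pi))$. Multiply by $\mu_ie^{\eta G_{n,i}(\pi)}$, sum over $\pi$, and apply the last claim of Lemma 4.1:

$$\mathbb E\Delta\Phi_n\le W\,\mathbb E\tilde L^n-\sum_\pi w(\pi)\ell^n(\pi)+\gamma S^+.\tag{9}$$

**Step 2: The later terms.** Put $Z=S^+\tilde L^n+\Delta\Phi_{\ge k+1}$. Condition on $\pi^+$ and on all draws in lines 3–5. There are three cases.

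- *The job is accepted.* Then $Z=S^+\ell^n(\pi^+)$.
- *The job is forwarded to $n'$ with no nudge and $J=k$.* Then $\tilde L^n\le c(n,n')+\tilde L^{n'}$ and $\ell^n(\pi^+)=c(n,n')+\ell^{n'}(\pi^+)$. By (8) at $n'$, the conditional mean of $Z$ is at most $S^+\ell^n(\pi^+)$.
- *There is a nudge or $J>k$.* Then $\tilde L^n=-1$, and the next free visit has $S=0$. By (8) at that visit, the conditional mean of $Z$ is at most $-S^+\le S^+\ell^n(\pi^+)-S^+$.

The third case has probability at least $\gamma$. Therefore

$$\mathbb EZ\le S^+\,\mathbb E\ell^n(\pi^+)-\gamma S^+.\tag{10}$$

**Step 3: Combining.** By (9), the left side of (8) is at most $\mathbb EZ-\sum_\pi w(\pi)\ell^n(\pi)+\gamma S^+$. By (10) and (4), this is at most $S\ell^n(\pi_0)$. $\blacksquare$

### B.3 Proof of Theorem 4.3

**Step 1: Separating forced jobs.** Fix $n\in\mathcal N_k$ and $T$. Write $N=N_n(T)\ge1$ and $a=a_k$. Let $D_n$ count the jobs up to $T$ that visit $n$ and whose route from $n$ contains a forced hop.

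Any other visit to $n$ is free and has $L^n-\ell^n(\pi)=X(\pi)$. A free visit counted in $D_n$ has $L^n-\ell^n(\pi)\le X(\pi)+3$. An escorted visit contributes at most $2$ to the regret. Thus

$$R_n(T)\le\max_\pi\sum_{\text{free visits to }n}X(\pi)+3D_n.\tag{11}$$

**Step 2: The free visits.** Let $U_{n,i}(\pi)$ be the running sum of $X(\pi)$ over epoch $i$ of node $n$. At each free visit, Lemma 4.1 gives

$$\mathbb E\exp\big(\eta(X-\hat X)-\eta^2v\big)\le(1+\eta^2v)\,e^{-\eta^2v}\le1.$$

So $\Psi=\sum_{n,i,\pi}\mu_i\exp\big(\eta_{n,i}(U_{n,i}(\pi)-G_{n,i}(\pi))\big)$ is a supermartingale.

Since $\sum_i\mu_i=1$, both $\Phi$ and $\Psi$ start at a value of at most $|\mathcal N||\Pi|$. By Lemma 4.2 and Ville's inequality, with probability at least $1-2\delta/3$ neither ever exceeds $3|\mathcal N||\Pi|/\delta$. On this event, bounding one term of each sum and adding the logarithms gives

$$U_{n,i}(\pi)\le\frac2{\eta_{n,i}}\ln\frac{3|\mathcal N||\Pi|}{\delta\mu_i}$$

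for all $n,i,\pi$ at all times.

Only epochs $i\le\log_2N$ have begun. For these, $1/\mu_i\le(\log_24N)^2$. Since $1/2\le m_k\le a$, we also have $\sum_{i\le\log_2N}2^{(i+1)m_k}\le7N^a$. The first term of (11) is therefore at most

$$8400\,M\,N^a\ln\frac{3|\mathcal N||\Pi|(\log_24N)^2}{\delta}.\tag{12}$$

**Step 3: Concentration of counts.** Let $I_t$ be adapted indicators with conditional probabilities $p_t$. Then $\exp\sum_t(I_t-2p_t)$ and $\exp\sum_t(p_t/2-I_t)$ are supermartingales. With probability at least $1-2e^{-\lambda}$, at all times,

$$\sum_tI_t\le2\sum_tp_t+\lambda,\qquad \sum_tp_t\le2\sum_tI_t+2\lambda.\tag{13}$$

For each node $n$, we apply this to the following events.

- **(A)** For each node $u$ equal to $n$ or in a later layer: the job has visited $n$ and is nudged at $u$.
- **(B)** For each link $(u,u')$ with such a $u$: the job has visited $n$ and starts a nonempty escort on this link.
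- **(C)** For each link $(u,u')$ with $u$ in an earlier layer than $n$: an escort started on this link passes through $n$.
- **(D)** For each link $(u,u')$ with $u$ at least two layers before $n$: an escort started on this link brings the job to $n$, whether or not it continues through $n$.

Here $p_t$ is the conditional probability just before the nudge draw or escort draw at $u$. It is zero if the job does not make that draw. There are at most $3|\mathcal N|^3$ sequences in total. With $\lambda=\ln(18|\mathcal N|^3/\delta)\ge1$, all of them satisfy (13) with probability at least $1-\delta/3$.

Every job counted in $D_n$ has an event of type (A), (B) or (C). For a given $n$, there are at most $2|\mathcal N|^2$ sequences of these types.

**Step 4: Exploration started at $n$ or later.** Let $u$ be in layer $j\ge k$. Consider the $s$-th job that has visited $n$ and makes a free visit to $u$. The counter of $u$ is then at least $s$. Since $m_j\le a\le1$, the nudge probability is at most $s^{a-1}$.

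Similarly, for $j\le K-2$, the $s$-th such job to use the link $(u,u')$ starts a nonempty escort with probability at most $s^{m_{j+1}-1}\le s^{a-1}$. For $j=K-1$ there are no nonempty escorts.

Each of these lists contains at most $N$ jobs. Hence every sequence of type (A) or (B) has $\sum_tp_t\le N^a/a\le2N^a$.

**Step 5: Escorts started earlier.** Let $u$ be in layer $l<k$. Let $x$ be the counter of the link $(u,u')$ at time $T$.

If $l=k-1$, only $u'=n$ matters, and then $x\le N$. The $s$-th use of the link is escorted through $n$ with probability $s^{m_k-1}\le s^{a-1}$. Again $\sum_tp_t\le2N^a$.

Now let $l\le k-2$, and put $\beta=\beta_{l,k-1}$ and $d=|\mathcal N_k|$. On the $s$-th use of the link, event (D) has probability $s^{\beta-1}/d$, and event (C) has probability $s^{a\beta-1}/d$. Event (D) occurs at most $N$ times, so the second inequality of (13) gives

$$x^\beta\le d\,(2N+2\lambda)\le4d\lambda N.$$

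Also $a\beta=\beta_{l,k}\ge\beta_l\ge2(1-a_1)$. For the sequence of type (C), it follows that

$$\sum_tp_t\le\frac{x^{a\beta}}{a\beta\,d}\le\frac{(4d\lambda N)^a}{2(1-a_1)\,d}\le\frac{2\lambda N^a}{1-a_1}.$$

**Step 6: Conclusion.** By the first inequality of (13), each sequence of type (A), (B) or (C) counts at most $5\lambda N^a/(1-a_1)$ jobs. Hence

$$D_n\le\frac{10\,|\mathcal N|^2\lambda N^a}{1-a_1}.$$

Substituting this and (12) into (11) proves the bound. The events in Steps 2 and 3 cover all nodes and all times, and together they fail with probability at most $\delta$. $\blacksquare$

### B.4 Proof of Theorem 4.4

**Step 1: Mean losses.** On $\mathcal I(k,\Delta)$, let $f_j$ be the mean total loss of exiting at layer $j$, and let $f^*=\min_jf_j$. The construction gives:

- $f_j=1$ for $j<k$, and $f_k=1/2+\Delta$;
- $f_{k+1}=1/2-\Delta$ if $k<K-1$, and $f_{k+1}=1/2$ otherwise;
- $f_{j+1}\ge f_j+1/(8K)$ for $k<j<K$.

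In particular, $f^*=\min(f_k,f_{k+1})\le1/2$.

Nothing about $\xi_t$ is observed until the route of job $t$ is complete, so that route is independent of $\xi_t$. Put $T_{K+1}=0$. For $i\le k$, comparing with a constant policy that exits at the best layer gives

$$\bar R_i\ge\sum_{j\ge i}(f_j-f^*)\,\mathbb E[T_j-T_{j+1}].\tag{14}$$

All terms of this sum are nonnegative. For $k<i<K$, comparing with always accepting gives

$$\bar R_i\ge\frac{\mathbb ET_{i+1}}{8K}.\tag{15}$$

**Step 2: Few jobs reach the oracle.** Clearly $\mathbb ET_{k+1}\le T$. Suppose $k\le K-2$. By (14) for $i\le k$ and (15) for $i=k+1$,

$$\mathbb ET_{k+2}\le8K\bar R_i\le8Kg_i(T)\qquad\text{for every }i\le k+1.$$

So $\mathbb ET_{k+2}\le F_{k+2}$. For $j\ge k+2$, (15) gives $\mathbb ET_{j+1}\le8Kg_j(\mathbb ET_j)$. By monotonicity and induction, $\mathbb ET_j\le F_j$ for all $k<j\le K$. These bounds do not depend on $\Delta$.

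**Step 3: Two instances are hard to distinguish.** Set $\Delta=1/(12\sqrt{F_K})\le1/12$. Use superscripts $\pm$ for the instances $\mathcal I(k,\pm\Delta)$.

The observations depend on the sign only through the labels of jobs that reach the oracle. The divergence between the two label distributions is at most $4\Delta^2/(1/4-\Delta^2)\le18\Delta^2$. By the chain rule, the laws of the observed history satisfy

$$\mathrm{KL}(\mathbb P^+\,\|\,\mathbb P^-)\le18\Delta^2\,\mathbb E^+T_K\le\tfrac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\mathbb E^-T_{k+1}\ge\mathbb E^+T_{k+1}-T/4$.

**Step 4: Regret.** We have $\mathbb E^+T_k\ge3T/4$. This is trivial for $k=1$. For $k>1$, (14) gives $\mathbb E^+[T-T_k]\le2\bar R_1^+\le T/4$.

For each $i\le k$, (14) now yields

$$2g_i(T)\ge\bar R_i^++\bar R_i^-\ge\Delta\,\mathbb E^+[T_k-T_{k+1}]+\Delta\,\mathbb E^-T_{k+1}\ge\frac{\Delta T}2.$$

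Thus $g_i(T)\ge T/(48\sqrt{F_K})$.

For $k=1$, (14) was used only at the entry layer, and (15) uses only the comparator that always accepts. This proves the last claim. $\blacksquare$

### B.5 Proof of Theorem 4.5

Suppose (2) holds. Apply Theorem 4.3 with $\delta=1/(2T)$, and use $R_n(T)\le2T$ on the failure event. Jensen's inequality then gives (1) with $h(T)=O(\log 2T)$.

Conversely, suppose the profile is attainable. We may assume $h\ge1$. The functions $g_j(x)=|\mathcal N|\,h(T)(1+x)^{a_j}$ satisfy the hypotheses of Theorem 4.4 for large $T$, because $a_1<1$. For each $k$, they give

$$F_K=T^{\beta_k+o(1)},\qquad \min_{i\le k}g_i(T)=T^{m_k+o(1)}.$$

Letting $T\to\infty$ in Theorem 4.4 yields $m_k\ge1-\beta_k/2$, which is (2). $\blacksquare$

### B.6 Proofs of Corollaries 4.6 and 4.7

**Corollary 4.6, part 1.** For a constant profile, $\beta_k=a^{K-1-k}$, so $k=1$ is the strongest constraint. The function $a^{K-2}-2(1-a)$ is strictly increasing and changes sign on $(0,1)$. It is nonnegative at $a=1-1/K$ by Bernoulli's inequality.

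At $a=1-c(\ln K)/K$, its two terms are $K^{-c+o(1)}$ and $K^{-1+o(1)}$. For large $K$, it is therefore positive if $c<1$ and negative if $c>1$. This gives the asymptotic formula.

**Part 2.** The stated profile is nonincreasing in $k$, so $m_k=a_k$. Its products telescope:

$$\beta_{K-d}=\prod_{r<d}(1-x_r)=2x_d.$$

Thus it satisfies (2) with equality. Any attainable profile that agrees with it after layer $k=K-d$ has $\beta_k\le a_{k+1}\cdots a_{K-1}=2x_d$, and hence $a_k\ge m_k\ge1-x_d$.

Finally, $1/x_{d+1}=1/x_d+1/(1-x_d)$. This shows first that $x_d\to0$, and then that $dx_d\to1$.

**Part 3.** The constraint for $k=1$ is $2(1-a_1)\le\min(a_1,a_2)\,a_3\cdots a_{K-1}$. It forces $a_1\ge2/3$. When $a_1=2/3$, it is equivalent to the stated conditions. Under those conditions, $m_k=2/3$ and $\beta_k\ge2/3$ for all $k$, so the other constraints hold. $\blacksquare$

**Corollary 4.7.** Apply the last claim of Theorem 4.4. Let $g_1$ be the constant equal to the larger of $1$ and the worst expected system regret. Let $g_2,\dots,g_{K-1}$ be a suitable constant multiple of $g$. Then $F_K=O(T^{2^{2-K}})$ in the square-root case, and $F_K=O(\ln^{(K-2)}T)$ in the logarithmic case. $\blacksquare$

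### B.7 Proof of Proposition 4.8

**Necessity.** Always accepting is a single-node comparator. The last claim of Theorem 4.4 therefore applies, and the calculation in Appendix B.5 gives $2(1-a)\le a^{K-2}$.

**Sufficiency.** Enlarge the policy set of each node $n$ by one rule $e^\circ$ for each $e\in\mathcal E_n$. This rule acts as $e$ at $n$. If it forwards to $n'$, it then follows a simulated run of lines 1–5 from a free visit to $n'$ with $S=0$. The simulation reads the nodes' states from the start of the round, changes no state, and uses coins that are used nowhere else. These rules are defined by backward induction on the layer.

Treat the simulation coins as part of the job's data, and let a header that carries $e^\circ$ also carry the state of its simulation. Each rule then prescribes a definite route. For a carried rule, $\ell^u$ denotes the loss of the remainder of that route from $u$.

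Section 4.3 and Appendices B.1–B.3 use only two properties of a policy:

1. Each hop is determined by information available at the nodes already reached.
2. If the policy forwards from $u$ to $u'$, then $\ell^u=c(u,u')+\ell^{u'}$.

Both hold for the new rules. So Theorem 4.3 holds for the enlarged sets, with $|\Pi|$ replaced by $2|\Pi|$.

The coins of the rules at $n$ are independent of the job's history up to its arrival at $n$. The expected regret against $e^\circ$ therefore equals the expected single-node regret against $e$. The enlarged sets still contain $\Pi$, so the system regret is bounded as well. Taking the constant profile $a\ge\alpha_K$ and passing to expectations as in Appendix B.5 completes the proof. $\blacksquare$
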